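# Strongly Convergent Minimization of Tikhonov Functionals in Arbitrary Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explicit iterations for minimizing norm-based Tikhonov functionals with a linear operator $A:X\to Y$, where $Y$ is an arbitrary Banach space. With a new stepsize rule, the dual method of Bonesky et al. converges strongly if $X$ is reflexive and locally uniformly convex. An averaged variant generates a minimizing sequence for arbitrary norms, provided that $A$ is weakly compact. When restarted with a vanishing perturbation, it converges strongly to a minimizer in every reflexive space $X$. Neither weak compactness nor reflexivity can be omitted. No rates are claimed in this generality.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces and let $y\in Y$. Regularized solutions of $Ax=y$ are obtained by minimizing

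$$\Psi(x)=\frac1r\|Ax-y\|^r+\frac{\alpha}{p}\|x\|^p,\qquad \alpha>0,\quad p,r\in(1,\infty).\tag{1.1}$$

We ask which properties of $X$ and $Y$ are needed to approximate a minimizer in norm by an *explicit* method, that is, one which only evaluates $A$, $A^*$, norms and duality mappings.

Bonesky, Kazimierski, Maass, Schöpfer and Schuster [1] proved two results of this kind. The dual method

$$x_{n+1}^*=x_n^*-\mu_n\psi_n,\quad \psi_n\in\partial\Psi(x_n),\qquad x_{n+1}=J_q^*(x_{n+1}^*)\tag{1.2}$$

converges strongly for suitable stepsizes if $p=2$ and $X$ is 2-convex and smooth [1, Theorem 3.2]. The steepest descent method converges strongly if $X$ is uniformly convex and both spaces are uniformly smooth [1, Theorem 4.1]. Alber et al. [2] had earlier obtained weak convergence for a scheme similar to (1.2).

Later work has supplied rates and admitted other penalties, but it retains a curvature or smoothness assumption on at least one of the two terms. Kazimierski [3] gave rates in spaces of power type; see also [4]. Diakonikolas and Guzmán [5] gave accelerated rates for uniformly convex penalties. Bredies [6] allows general penalties on a reflexive space, but needs a data term with Hölder continuous derivative. The conditional gradient method of Kunisch and Walter [7] needs a weak\*-to-norm continuous derivative. Strongly convergent projection methods in reflexive spaces, such as that of Combettes and Nguyen [8], rely on auxiliary Legendre functions with additional properties and evaluate the associated resolvents and Bregman projections.

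We show that reflexivity of $X$ alone suffices. In the following results $Y$, $p$ and $r$ are arbitrary.

1. With a simple backtracking rule, the iterates of (1.2) converge strongly if $X$ is reflexive and locally uniformly convex. Their means converge strongly if $X$ is reflexive, strictly convex and has the Kadec–Klee property (Theorem 3.1). This already covers the spaces of both theorems in [1].
2. If the residual is evaluated at the mean of the iterates, the same rule yields a minimizing sequence for every $X$ and every weakly compact $A$ (Theorem 4.1). This is the central step.
3. A restarted form of the latter method converges strongly to a minimizer in every reflexive $X$, even if the minimizer is not unique (Theorem 5.1). In every nonreflexive $X$, some functional (1.1) has no minimizer.

To our knowledge, the stepsize rule and these three theorems are new. The two basic iterations are known. Bach [9] identified (1.2) as mirror descent and as a conditional gradient method for the dual problem. The averaged iteration is the primal-dual hybrid method of Peña [10] and is related to double averaging [11]. Our computable error bounds are variants of the duality gaps in [10], where convergence is proved in finite dimensions under curvature conditions.

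The averaged iteration is also a form of fictitious play, whose classical theory [12–14] assumes compact strategy sets and a jointly continuous payoff. Here the payoff $\langle w,Ax\rangle$ is in general only separately continuous in the weak topologies. Our rule is a nonmonotone line search with a reference value, in the spirit of [15]. It is designed so that stagnation would contradict an interchange of limits of the kind considered by Grothendieck [16].

Section 2 contains the tools, Sections 3–5 the three theorems, and Section 6 examples on the hypotheses. The appendix adds a short observation on steepest descent.

## 2. Preliminaries

Let $1/p+1/q=1$ and write

$$F(x)=\frac1r\|Ax-y\|^r,\qquad f(x)=\frac\alpha p\|x\|^p,\qquad \Psi_*=\inf_X\Psi,\qquad R=\Big(\frac{p\Psi(0)}{\alpha}\Big)^{1/p}.$$

Since $\Psi(x)\le\Psi(0)$ implies $\|x\|\le R$, the infimum may be taken over $\|x\|\le R$, and this ball contains the set $M$ of minimizers. A sequence $(u_n)$ is *minimizing* if $\Psi(u_n)\to\Psi_*$. Such sequences are bounded and their weak cluster points lie in $M$. In particular, $M\ne\emptyset$ if $X$ is reflexive.

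### 2.1. Convexity of Banach spaces

**Definition 2.1.** The space $X$

1. is *locally uniformly convex* if $\|z_n\|\to\|x\|$ and $\|x+z_n\|\to2\|x\|$ imply $z_n\to x$;
2. has the *Kadec–Klee property* if $z_n\rightharpoonup x$ and $\|z_n\|\to\|x\|$ imply $z_n\to x$;
3. is an *E-space* [17] if it is reflexive, strictly convex and has the Kadec–Klee property.

Uniformly convex spaces are reflexive and locally uniformly convex, and spaces with these two properties are E-spaces. Every reflexive space has an equivalent locally uniformly convex norm, but it need not have a uniformly convex one [18].

**Lemma 2.2.** *Let $s>1$, let $(z_n)$ be bounded, and suppose that*

$$\|x\|^s+\|z_n\|^s-2\Big\|\frac{x+z_n}2\Big\|^s\to0.$$

*Then $\|z_n\|\to\|x\|$ and $\|x+z_n\|\to2\|x\|$.*

*Proof.* With $a=\|x\|$ and $b_n=\|z_n\|$, the expression is at least $a^s+b_n^s-2((a+b_n)/2)^s\ge0$. Strict convexity of $t\mapsto t^s$ gives $b_n\to a$. The second limit then follows from the hypothesis. ∎

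**Lemma 2.3.** *Let $(u_n)$ be minimizing.*

1. *If $X$ is locally uniformly convex and $x^\dagger\in M$, then $u_n\to x^\dagger$.*
2. *If $X$ is reflexive and has the Kadec–Klee property, then $\operatorname{dist}(u_n,M)\to0$.*

*Proof.* Convexity of $F$ and $f$ gives

$$0\le f(x^\dagger)+f(u_n)-2f\Big(\frac{x^\dagger+u_n}2\Big)\le\Psi(u_n)-\Psi_*,$$

so (1) follows from Lemma 2.2. In (2), each subsequence has a further subsequence converging weakly to some $x\in M$. Both $F$ and $f$ are weakly lower semicontinuous, and $F(u_n)+f(u_n)\to F(x)+f(x)$. Hence $f(u_n)\to f(x)$ along that subsequence, which therefore converges strongly. ∎

### 2.2. Duality mappings and Bregman distances

For $x^*\in X^*$ and $x\in X$ put

$$\Delta(x^*,x)=\frac1q\|x^*\|^q-\langle x^*,x\rangle+\frac1p\|x\|^p\ge0.\tag{2.1}$$

This is the Bregman distance of [1], written with a dual first argument so that no smoothness is needed. If $\Delta$ and one of its arguments stay bounded, so does the other argument. The duality mappings are

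$$J_p(x)=\{x^*\in X^*:\Delta(x^*,x)=0\},\qquad J_q^*(x^*)=\{x\in X:\Delta(x^*,x)=0\}.$$

The equation $\Delta(x^*,x)=0$ means that $\langle x^*,x\rangle=\|x^*\|\|x\|$ and $\|x\|=\|x^*\|^{q-1}$. The set $J_p(x)$ is never empty, and $J_q^*(x^*)$ is nonempty if $X$ is reflexive. The mapping $J_r$ on $Y$ is defined in the same way. If $w\in J_r(Au-y)$, then

$$F(x)\ge F(u)+\langle A^*w,x-u\rangle\qquad\text{for all }x\in X.\tag{2.2}$$

**Lemma 2.4.**

1. *If $X$ is an E-space, then $J_q^*$ is single valued and norm-to-norm continuous.*
2. *If $X$ is locally uniformly convex, $\Delta(x_n^*,x_n)\to0$ and $\Delta(x_n^*,x)\to0$, then $x_n\to x$.*

*Proof.* (1) Strict convexity gives single-valuedness. Let $x_n^*\to x^*$ and $x_n=J_q^*(x_n^*)$. Every weak subsequential limit $x$ of this bounded sequence satisfies $\Delta(x^*,x)\le0$. Thus $x_n\rightharpoonup J_q^*(x^*)$. The norms converge too, so the convergence is strong.

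(2) The sequence $(x_n)$ is bounded, and

$$0\le\frac1p\Big(\|x\|^p+\|x_n\|^p-2\Big\|\frac{x+x_n}2\Big\|^p\Big)=\Delta(x_n^*,x)+\Delta(x_n^*,x_n)-2\Delta\Big(x_n^*,\frac{x+x_n}2\Big).$$

Since $\Delta\ge0$, this tends to zero, and Lemma 2.2 applies. ∎

### 2.3. The stepsize rule

Both basic methods carry a computable error bound $G_n$ and a reference value $\tau_n>G_n$. For starting points $u_0\in X$ and $x_0^*\in X^*$ we take

$$G_0=\Psi(u_0)+\frac\alpha q\|x_0^*\|^q+\alpha R\|x_0^*\|,\qquad \tau_0>G_0.\tag{2.3}$$

In step $n$ the method provides a continuous function $\Gamma_n$ on $[0,1/2]$ with $\Gamma_n(0)=G_n$. We let $\gamma_n$ be the largest $\gamma\in\{1/2,1/4,1/8,\dots\}$ with

$$\Gamma_n(\gamma)<\Big(1-\frac\gamma2\Big)\tau_n,\tag{2.4}$$

and set

$$G_{n+1}=\Gamma_n(\gamma_n),\qquad \tau_{n+1}=\Big(1-\frac{\gamma_n}2\Big)\tau_n.\tag{2.5}$$

Because $G_n<\tau_n$, continuity alone makes the search finite, and again $G_{n+1}<\tau_{n+1}$. The bound $G_n$ is allowed to increase. For the analysis we use

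$$T_n=\prod_{j<n}(1-\gamma_j)^{-1},\qquad a_n=T_{n+1}-T_n=\gamma_nT_{n+1}>0,\qquad V_n=T_nG_n.\tag{2.6}$$

**Lemma 2.5.** *Suppose that $\Gamma_n(\gamma)\le G_n+L\gamma$ for some constant $L$, all $n$ and all $\gamma\in[0,1/2]$. If $\tau:=\lim\tau_n$ is positive, then $\sum\gamma_n<\infty$, the limits $T=\lim T_n$ and $V=\lim V_n$ exist and are finite, and*

$$V-V_k>\frac\tau2\,(T-T_k)\qquad\text{for every }k.\tag{2.7}$$

*Proof.* By (2.5), $\tau>0$ implies $\sum\gamma_n<\infty$ and hence $T<\infty$. For large $n$ the trial value $2\gamma_n$ was rejected, so

$$(1-\gamma_n)\tau_n\le\Gamma_n(2\gamma_n)\le G_n+2L\gamma_n.$$

Together with $G_n<\tau_n$, this gives $G_n\to\tau$ and $V=T\tau$. Moreover,

$$T_{n+1}\tau_{n+1}-T_n\tau_n=\tfrac12a_n\tau_n\ge\tfrac12a_n\tau.$$

Summing over $n\ge k$ and using $V_k<T_k\tau_k$ yields (2.7). ∎

## 3. The dual method

In this section $X$ is an E-space, so $M=\{x^\dagger\}$. With $x_n=J_q^*(x_n^*)$ and any $w_n\in J_r(Ax_n-y)$, we take

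$$\psi_n=A^*w_n+\alpha x_n^*\in\partial\Psi(x_n).\tag{3.1}$$

If $X$ is smooth, as in [1], every subgradient has this form. We use $\mu_n=\gamma_n/\alpha$ in (1.2) and record a mean of the iterates:

$$x_{n+1}^*=x_n^*-\frac{\gamma_n}\alpha\psi_n,\qquad u_{n+1}=(1-\gamma_n)u_n+\gamma_nx_n,\qquad u_0=x_0.\tag{3.2}$$

The stepsize rule is applied to

$$\Gamma_n(\gamma)=(1-\gamma)G_n+\alpha\Delta\Big(x_n^*-\frac\gamma\alpha\psi_n,\;x_n\Big).\tag{3.3}$$

The argument has three parts. We show that $G_n$ bounds the error, verify the hypothesis of Lemma 2.5, and exclude (2.7).

(i) Define $E_n=\Psi(u_n)-\Psi_*+\alpha\Delta(x_n^*,x^\dagger)$. Since $F\ge0$ and $\|x^\dagger\|\le R$, we have $E_0\le G_0$. The function

$$x^*\mapsto\alpha\Delta(x^*,x^\dagger)-\alpha\Delta(x^*,x_n)=\alpha\langle x^*,x_n-x^\dagger\rangle+f(x^\dagger)-f(x_n)$$

is affine. Its value at $x_n^*$ is $\alpha\Delta(x_n^*,x^\dagger)$. By (2.2), its value at $-A^*w_n/\alpha$ is at most $\Psi_*-\Psi(x_n)$. Since $x_{n+1}^*=(1-\gamma_n)x_n^*+\gamma_n(-A^*w_n/\alpha)$, it follows that

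$$\alpha\Delta(x_{n+1}^*,x^\dagger)\le(1-\gamma_n)\alpha\Delta(x_n^*,x^\dagger)-\gamma_n(\Psi(x_n)-\Psi_*)+\alpha\Delta(x_{n+1}^*,x_n).$$

Adding $\Psi(u_{n+1})\le(1-\gamma_n)\Psi(u_n)+\gamma_n\Psi(x_n)$ gives $E_{n+1}\le(1-\gamma_n)E_n+\alpha\Delta(x_{n+1}^*,x_n)$. By induction,

$$0\le\Psi(u_n)-\Psi_*+\alpha\Delta(x_n^*,x^\dagger)\le G_n<\tau_n.\tag{3.4}$$

(ii) By (3.4), the sequence $(x_n^*)$ is bounded, and hence so are $(x_n)$ and $(\psi_n)$. The function $\Delta$ is Lipschitz continuous on bounded sets and $\Delta(x_n^*,x_n)=0$. Therefore $\Gamma_n(\gamma)\le G_n+L\gamma$ with $L$ independent of $n$.

(iii) Suppose that $\tau=\lim\tau_n>0$. Then $\sum\gamma_n<\infty$, so $(x_n^*)$ converges in norm. By Lemma 2.4(1), so does $(x_n)$. Now

$$\Delta(x_{n+1}^*,x_n)\le\Delta(x_{n+1}^*,x_n)+\Delta(x_n^*,x_{n+1})=\langle x_{n+1}^*-x_n^*,x_{n+1}-x_n\rangle,$$

and consequently

$$V_{n+1}-V_n=\alpha T_{n+1}\Delta(x_{n+1}^*,x_n)\le a_n\|\psi_n\|\,\|x_{n+1}-x_n\|.$$

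For large $n$ the right side is at most $a_n\tau/2$. Summation contradicts (2.7), so $\tau_n\to0$. Combining this with (3.4), Lemma 2.3(2) and Lemma 2.4(2), we obtain our first result.

**Theorem 3.1.** *Let $X$ be an E-space and $Y$ any Banach space. Consider the method*

*(S₀) pick any $x_0^*\in X^*$, put $u_0=x_0=J_q^*(x_0^*)$, and initialize by (2.3);*

*(S₁) form $\psi_n$ by (3.1), and determine $\gamma_n,G_{n+1},\tau_{n+1}$ from (2.4), (2.5) and (3.3);*

*(S₂) update by (3.2), put $x_{n+1}=J_q^*(x_{n+1}^*)$, and repeat from (S₁).*

*Then $\tau_n\to0$, the bound (3.4) holds, and $u_n\to x^\dagger$ strongly. If $X$ is also locally uniformly convex, then $x_n\to x^\dagger$ strongly.*

*Remark 3.2.* The rule uses neither $\|A\|$ nor any geometric constant, and a trial step requires no application of $A$ or $A^*$. It nevertheless reproduces the familiar rate under power-type convexity (cf. [3, 9, 10]).

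Indeed, if $X$ is $p$-convex, the Xu–Roach inequality for $X^*$ [1, Theorem 2.3] gives $\Delta(x_n^*-h,x_n)\le C\|h\|^q$. Thus $\Gamma_n(\gamma)<(1-\gamma)\tau_n+C'\gamma^q$, and (2.4) holds whenever $C'\gamma^{q-1}\le\tau_n/2$. This gives $\gamma_n\ge c\tau_n^{p-1}$ and $\tau_n=O(n^{-1/(p-1)})$. In the setting of [1, Theorem 3.2], it follows from [1, Lemma 2.7] that $\|x_n-x^\dagger\|=O(n^{-1/2})$.

## 4. The averaged dual method

Part (iii) above used the continuity of $J_q^*$. Without it, (1.2) can fail even in the plane (Example 6.1). We therefore evaluate the residual at $u_n$ instead of $x_n$.

From now on $X$ and $Y$ are arbitrary. Recall that $A$ is *weakly compact* if it maps bounded sets into weakly compact sets. This holds whenever $X$ or $Y$ is reflexive. The method acts on triples $\zeta=(u,x^*,c)\in X\times X^*\times\mathbb R$, for which we put

$$G(\zeta)=F(u)+\frac\alpha q\|x^*\|^q+c.\tag{4.1}$$

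Since $J_q^*$ may have empty values, we fix tolerances $\varepsilon_n>0$ with $\varepsilon_n\to0$. For reflexive $X$ we also allow $\varepsilon_n=0$.

**Theorem 4.1.** *Let $A$ be weakly compact. Consider the method*

*(S₀) pick any $u_0\in X$ and $x_0^*\in X^*$, put $\zeta_0=(u_0,x_0^*,f(u_0)+\alpha R\|x_0^*\|)$, and initialize by (2.3), so that $G_0=G(\zeta_0)$;*

*(S₁) given $\zeta_n=(u_n,x_n^*,c_n)$, pick any $x_n$ with $\Delta(x_n^*,x_n)\le\varepsilon_n$ and any $w_n\in J_r(Au_n-y)$, and put*

$$d_n=f(x_n)+\langle w_n,Au_n\rangle-F(u_n),\qquad s_n=\Big(x_n,\,-\frac1\alpha A^*w_n,\;d_n\Big);\tag{4.2}$$

*(S₂) apply (2.4) and (2.5) to $\Gamma_n(\gamma)=G((1-\gamma)\zeta_n+\gamma s_n)$, put $\zeta_{n+1}=(1-\gamma_n)\zeta_n+\gamma_ns_n$, and repeat from (S₁).*

*Then*

$$\Psi(u_n)-\Psi_*\le G_n<\tau_n\qquad\text{and}\qquad\tau_n\to0.\tag{4.3}$$

*If $X$ is locally uniformly convex and a minimizer exists, then $(u_n)$ and $(x_n)$ converge strongly to it. If $X$ is reflexive and has the Kadec–Klee property, then $\operatorname{dist}(u_n,M)\to0$.*

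*Remark 4.2.* (a) The dual update is still $x_{n+1}^*=x_n^*-\mu_n(A^*w_n+\alpha x_n^*)$ with $\mu_n=\gamma_n/\alpha$. Since $Au_n$ can be updated linearly, each iteration applies $A$ and $A^*$ once, however many stepsizes are tried.

(b) The method is also related to steepest descent. The vector $-\alpha x_n^*$ is a running mean of subgradients of $F$. In a Hilbert space with $p=2$ and $\varepsilon_n=0$, replacing this mean by the latest subgradient would turn the update of $u_n$ into a subgradient step for $\Psi$.

*Proof of Theorem 4.1.* (i) *The error bound.* Fix $x$ with $\|x\|\le R$. The set of triples satisfying

$$c\ge f(u)-\alpha\langle x^*,x\rangle-F(x)$$

is convex. It contains $\zeta_0$, and by (2.2) it contains every $s_n$. Hence it contains every $\zeta_n$. Inserting this into (4.1) gives

$$\Psi(u_n)-\Psi(x)+\alpha\Delta(x_n^*,x)\le G(\zeta_n)=G_n<\tau_n,\qquad\|x\|\le R.\tag{4.4}$$

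This implies the inequality in (4.3). With $x=0$ it shows that $(u_n)$ and $(x_n^*)$ are bounded. Then $(x_n)$, $(w_n)$, $(s_n)$ and $(\zeta_n)$ are bounded as well. As $G$ is Lipschitz continuous on bounded sets, the hypothesis of Lemma 2.5 holds.

(ii) *An upper estimate for $V_n-V_k$.* Define the affine functions

$$\ell_n(u,x^*,c)=\langle w_n,Au\rangle+\alpha\langle x^*,x_n\rangle+c-d_n.$$

By (4.1) and (4.2),

$$G(\zeta)-\ell_n(\zeta)=\big[F(u)-F(u_n)-\langle A^*w_n,u-u_n\rangle\big]+\alpha\Delta(x^*,x_n).$$

Hence $\ell_n\le G$ everywhere, and $G(\zeta_n)\le\ell_n(\zeta_n)+\alpha\varepsilon_n$. The update and (2.6) give

$$T_{j+1}\ell_n(\zeta_{j+1})=T_j\ell_n(\zeta_j)+a_j\ell_n(s_j).$$

For $k<n$ we conclude that

$$V_n-V_k\le\alpha T_n\varepsilon_n+T_n\ell_n(\zeta_n)-T_k\ell_n(\zeta_k)=\alpha T_n\varepsilon_n+\sum_{j=k}^{n-1}a_j\ell_n(s_j).\tag{4.5}$$

The numbers $\ell_n(s_j)$ are skew-symmetric in $n$ and $j$. To make use of this, put $\sigma_n=(Ax_n,w_n,d_n)\in Y\times Y^*\times\mathbb R$ and

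$$b\big((v,w,d),(v',w',d')\big)=\langle w,v'\rangle-\langle w',v\rangle+d'-d.$$

Then $\ell_n(s_j)=b(\sigma_n,\sigma_j)$, and $b(\sigma,\sigma)=0$ for every $\sigma$.

(iii) *Compactness.* Let $B_X$ and $B_{Y^*}$ be the closed unit balls. For $\rho$ large enough, all $\sigma_n$ lie in the bounded, closed, convex set

$$K=\overline{A(\rho B_X)}\times\rho B_{Y^*}\times[-\rho,\rho].$$

Give the first factor the weak topology and the second the weak\* topology. Then $K$ is compact, by weak compactness of $A$ and Alaoglu's theorem. On $K\times K$ the function $b$ is bounded, and it is affine and continuous in each variable separately.

(iv) *The reference values tend to zero.* Suppose that $\tau=\lim\tau_n>0$, and take $T$ and $V$ from Lemma 2.5. The tail means

$$\bar\sigma_k=\frac1{T-T_k}\sum_{j\ge k}a_j\sigma_j$$

are given by norm convergent series and belong to $K$. Estimate (4.5) becomes

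$$V_n-V_k\le\alpha T\varepsilon_n+(T-T_k)\,b(\sigma_n,\bar\sigma_k)-\sum_{j\ge n}a_jb(\sigma_n,\sigma_j).$$

Fix $k$ and let $n\to\infty$. The first and last terms on the right tend to zero, so (2.7) yields

$$\liminf_{n\to\infty}b(\sigma_n,\bar\sigma_k)>\frac\tau2.$$

The number $b(\bar\sigma_m,\bar\sigma_k)$ is a weighted mean of the numbers $b(\sigma_n,\bar\sigma_k)$ with $n\ge m$. For each $k$ we therefore have

$$b(\bar\sigma_m,\bar\sigma_k)\ge\frac\tau2\qquad\text{for all sufficiently large }m.\tag{4.6}$$

Let $\sigma\in K$ be a cluster point of $(\bar\sigma_m)$. Continuity in the first variable and (4.6) give $b(\sigma,\bar\sigma_k)\ge\tau/2$ for every $k$. Continuity in the second variable then gives $b(\sigma,\sigma)\ge\tau/2$. This contradicts $b(\sigma,\sigma)=0$, so $\tau_n\to0$.

The assertions on strong convergence follow from Lemma 2.3 and from Lemma 2.4(2), applied to (4.4) with $x\in M$. ∎

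## 5. Strong convergence in arbitrary reflexive spaces

For a general norm on a reflexive space, a minimizing sequence may have no strongly convergent subsequence. We overcome this by adding a vanishing perturbation, as in viscosity selection [19]. The perturbation is a weighted sum of powers of distances, a device familiar from locally uniformly convex renormings [18]. Its centers are generated by the method itself, so neither separability nor a second norm is needed.

Let $\pi_0=2,\pi_1=3,\dots$ be the primes. Given points $z_0,z_1,\dots$ and $j\ge1$, write $j+1=\prod_i\pi_i^{m_i}$ and put

$$v_j=\frac{\sum_im_iz_i}{\sum_im_i},\qquad \beta_j=\frac{2^{-j}}{(1+\|v_j\|)^r}.\tag{5.1}$$

Since $\pi_i\ge i+2$, the point $v_j$ depends only on $z_0,\dots,z_{j-1}$. Every rational convex combination of the $z_i$ occurs among the $v_j$. Any other enumeration with these two properties would serve equally well. Define

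$$\varphi_k(x)=\frac1r\sum_{j=1}^k\beta_j\|x-v_j\|^r,\qquad \Psi_k=\Psi+\frac1k\varphi_k.\tag{5.2}$$

The functional $\Psi_k$ is again of the form (1.1). Its operator is $x\mapsto(Ax,x,\dots,x)$, its data are $(y,v_1,\dots,v_k)$, and its data space is $Y\times X^k$ with the norm

$$\|(h_0,\dots,h_k)\|^r=\|h_0\|^r+\frac1k\sum_{j=1}^k\beta_j\|h_j\|^r.$$

The duality mapping of this space is obtained componentwise from those of $Y$ and $X$. Because Theorem 4.1 places no condition on the data space, it applies to $\Psi_k$ whenever $X$ is reflexive.

**Theorem 5.1.** *Let $X$ be reflexive and $Y$ any Banach space. Consider the method*

*(S₀) pick any $z_0\in X$ and put $k=1$;*

*(S₁) apply the method of Theorem 4.1 to $\Psi_k$, from any starting points, until $\tau_n\le k^{-2}$;*

*(S₂) put $z_k=u_n$, increase $k$ by one, and repeat from (S₁).*

*Every stage is finite, and the whole sequence $(z_k)$ converges strongly to a minimizer of $\Psi$.*

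*Conversely, if $X$ is not reflexive, then for all $p,r,\alpha$ there is a functional (1.1) with $Y=\mathbb R$ that has no minimizer.*

*Proof.* By (4.3), each stage is finite and $\Psi_k(z_k)\le\inf\Psi_k+k^{-2}$. Since

$$\beta_j\|x-v_j\|^r\le2^{-j}(1+\|x\|)^r,$$

the functions $\varphi_k$ increase to a continuous convex function $\varphi$, uniformly on bounded sets. Put $m=\inf_M\varphi$. Comparison with the points of $M$ gives

$$\Psi(z_k)+\frac1k\varphi_k(z_k)\le\Psi_*+\frac mk+\frac1{k^2}.$$

Thus $(z_k)$ is minimizing, hence bounded, and $\varphi_k(z_k)\le m+1/k$. It follows that

$$\limsup_{k\to\infty}\varphi(z_k)\le m.\tag{5.3}$$

On the other hand, every minimizing sequence $(t_k)$ satisfies

$$\liminf_{k\to\infty}\varphi(t_k)\ge m,\tag{5.4}$$

because each subsequence has a further subsequence converging weakly to a point of $M$, and $\varphi$ is weakly lower semicontinuous.

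Let $z$ be the weak limit of some subsequence of $(z_k)$. Then $z\in M$, and $\varphi(z)=m$ by (5.3). The midpoints $t_k=(z+z_k)/2$ form a minimizing sequence. By (5.3), (5.4) and convexity,

$$\varphi(z)+\varphi(z_k)-2\varphi\Big(\frac{z+z_k}2\Big)\to0$$

along the whole sequence. The left side is a series of nonnegative terms, one for each $j$, so each term tends to zero. Lemma 2.2, applied to $z-v_j$ and $z_k-v_j$, gives $\|z_k-v_j\|\to\|z-v_j\|$. Consequently

$$\limsup_{k\to\infty}\|z_k-z\|\le2\|z-v_j\|\qquad\text{for every }j.$$

By Mazur's theorem, $z$ lies in the norm closed convex hull of the $z_i$, in which the $v_j$ are dense. Hence $z_k\to z$.

Now let $X$ be nonreflexive. By James' theorem [20] there is an $A\in X^*$ with $\|A\|=1$ and $|Ax|<\|x\|$ for all $x\ne0$. Take $y=1$. The origin is not a minimizer, since $p>1$ and $\Psi$ initially decreases along any direction $h$ with $Ah>0$. If $x\ne0$, then

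$$\inf\{\|x'\|:Ax'=Ax\}=|Ax|<\|x\|,$$

so $x$ is not a minimizer either. ∎

## 6. Sharpness of the assumptions

Throughout this section $\alpha=1$, so that $\mu_n=\gamma_n$. We write $e_i$ for unit vectors and $\delta_i$ for coordinate functionals. The first example shows why averaging is needed. Nesterov [21] observed a similar failure of conditional gradient steps for nonsmooth functions.

*Example 6.1.* Let $X=\ell_1^2$, let $Y=\ell_\infty^3$ with coordinates $0,1,2$, and put $Ax=(0,x(1),x(2))$ and $y=(1,1,1)$. Since $\|Ax-y\|\ge\|y\|$, the unique minimizer is $0$.

Suppose that $x_n^*$ lies on the segment $[e_1,e_2]$. Let its largest coordinate be $m\ge1/2$, attained at the index $i$, and let $k$ be the other index. Then

$$x_n=m^{q-1}e_i\in J_q^*(x_n^*),\qquad w_n=-\delta_k\in J_r(Ax_n-y).$$

With these choices, $x_{n+1}^*=(1-\mu_n)x_n^*+\mu_ne_k$ stays on the segment. Whatever stepsizes $\mu_n\in[0,1]$ are used in (1.2), every convex combination of the iterates has norm at least $2^{1-q}$.

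The stepsizes in [1, Theorem 3.2] do not depend on the iterates. No single schedule of this kind covers the spaces of Theorem 3.1, or even the renormings of Hilbert space among them.

**Proposition 6.2.** *For every sequence $(\mu_n)$ in $(0,1)$ there are an equivalent locally uniformly convex norm on $X=\ell_2$, an operator $A:X\to\ell_\infty$, data $y$, and a run of (1.2) with subgradients (3.1) such that $\inf_n\|x_n-x^\dagger\|>0$.*

*Proof.* Write $|\cdot|$ for the Euclidean norm. If $\sum\mu_n<\infty$, take this norm, $A=0$ and $x_0^*\ne0$.

Otherwise put $Ax=(0,x(1),x(2),\dots)$ and $y=(1,1,\dots)$, so that $x^\dagger=0$ for any norm on $X$. Split the indices $n\ge0$ into consecutive finite blocks $I_1,I_2,\dots$ with $\prod_{n\in I_j}(1-\mu_n)\le1/2$.

We first construct the dual iterates, beginning with $x_0^*=e_1$. Suppose that $x_n^*$ is nonnegative and finitely supported, with distinct nonzero coordinates. Let $m_n$ be its largest coordinate and $i_n$ the corresponding index. For $n\in I_j$, pick $k_n\in\{2j,2j+1\}\setminus\{i_n\}$ and put

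$$x_{n+1}^*=(1-\mu_n)x_n^*+\mu_nt_ne_{k_n}.\tag{6.1}$$

Here $t_n\in[1/2,1]$ is chosen so that the nonzero coordinates remain distinct, which excludes only finitely many values.

The coordinates of $x_n^*$ have sum at most $1$. For $n\in I_j$, those with indices in $\{2j-2,\dots,2j+1\}$ have sum at least $1/4$. Hence $1/16\le m_n\le1$. Each fixed coordinate tends to zero because $\sum\mu_n=\infty$. Thus $h_n=x_n^*/m_n$ is bounded and weakly null in $\ell_2$. Moreover, $h_n(e_{i_n})=1$, and there is a $\theta_n<1$ with $0\le h_n(e_i)\le\theta_n$ for $i\ne i_n$.

Choose $\kappa_n\to0$ with $0<\kappa_n\le(1-\theta_n^2)/2$, and define

$$N_{-1}(x)=|x|,\qquad N_n(x)^2=h_n(x)^2+\kappa_n|x-h_n(x)e_{i_n}|^2,\qquad \|x\|=\sup_{n\ge-1}N_n(x).$$

Each $N_n$ is an equivalent Hilbert norm, $\|\cdot\|$ is an equivalent norm, and $N_n(x)\to0$ for each fixed $x$.

To check local uniform convexity, let $\|z_l\|\to\|x\|>0$ and $\|x+z_l\|\to2\|x\|$. Choose $n_l$ with $N_{n_l}(x+z_l)\to2\|x\|$. Then $N_{n_l}(x)$ and $N_{n_l}(z_l)$ both tend to $\|x\|$. In particular, $(n_l)$ takes only finitely many values. The parallelogram law gives $N_{n_l}(x-z_l)\to0$, so $z_l\to x$.

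By the choice of $\kappa_n$, every $e_i$ has norm $1$, and every $h_n$ has dual norm $1$. Hence $x_n=J_q^*(x_n^*)=m_n^{q-1}e_{i_n}$. The functional

$$w_n=-t_n\delta_{k_n}-(1-t_n)\delta_0$$

belongs to $J_r(Ax_n-y)$ and satisfies $A^*w_n=-t_ne_{k_n}$. So (6.1) is a run of (1.2), and $\|x_n\|\ge16^{1-q}$ for all $n$. ∎

Finally, weak compactness is exactly the condition on $A$ under which Theorem 4.1 holds for all equivalent norms.

**Proposition 6.3.** *Let $A:X\to Y$ be bounded but not weakly compact. Then there are equivalent norms on $X$ and $Y$, data $y$, starting points, and exact selections $x_n$, $w_n$ for which the averaged iteration satisfies $\Psi(u_n)\ge\Psi_*+1/r$ for all $n$, whatever stepsizes $\gamma_n\in[0,1]$ are used.*

*Proof.* By a theorem of Lindenstrauss and Pełczyński [22], the partial sum operator $\ell_1\to\ell_\infty$ factors through every operator that is not weakly compact. Hence there are bounded sequences $(\xi_m)_{m\ge-1}$ in $X$ and $(\eta_k)_{k\ge-1}$ in $Y^*$ with

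$$\langle\eta_k,A\xi_m\rangle=\begin{cases}1,&m\le k,\\0,&m>k.\end{cases}$$

For $n\ge0$ put $x_n=\xi_{-1}-\xi_n$ and $w_n=-\eta_n$. Take $y=A\xi_{-1}$, $x_0^*=A^*\eta_{-1}$ and $u_0=x_0$. Replace the norms of $X$ and $Y$ by

$$\max\Big\{\epsilon\|x\|,\ \sup_k|\langle\eta_k,Ax\rangle|\Big\},\qquad \max\Big\{\epsilon\|v\|,\ \sup_k|\langle\eta_k,v\rangle|\Big\}.$$

For small $\epsilon>0$, the vectors $\xi_{-1}$, $x_n$ and $A\xi_n$ all have new norm $1$. The functionals $\eta_k$ and $A^*\eta_k$ have new dual norm at most $1$.

By induction, $x_n^*$ is a convex combination of the $A^*\eta_k$ with $-1\le k<n$, and $u_n$ is a convex combination of $x_0,\dots,x_n$. Therefore

$$\langle x_n^*,x_n\rangle=1,\qquad\langle w_n,Au_n-y\rangle=1,\qquad\langle x_0^*,u_n\rangle=1.$$

All vectors and functionals in these pairings have norm at most $1$, hence exactly $1$. Thus $x_n\in J_q^*(x_n^*)$ and $w_n\in J_r(Au_n-y)$. Finally, $\Psi(u_n)=1/r+1/p$, whereas $\Psi(\xi_{-1})=1/p$. ∎

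## 7. Conclusions

Reflexivity of $X$ is exactly the condition under which all functionals (1.1) have minimizers, and we have shown that it also suffices for approximating one in norm by an explicit iteration. If $X$ is in addition locally uniformly convex, only the stepsizes of the dual method of [1] have to be changed. For general norms we use averaging and restarts, and stage $k$ stores $O(k)$ additional vectors. The two basic methods provide computable bounds for the error in $\Psi$. Outside the setting of Remark 3.2, we give no estimate for the number of iterations.

## Appendix

### Steepest descent without uniform smoothness

The uniformity assumptions of [1, Theorem 4.1] can also be removed for the steepest descent direction itself, if exact line search is replaced by Armijo's rule [23]. Differentiability is still required. The proof is a standard finite-length argument, included for comparison.

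**Proposition A.1.** *Let $X$ be an E-space, and let the norms of $X$ and $Y$ be Fréchet differentiable away from $0$. Put $g_n=\nabla\Psi(x_n)$ and $x_{n+1}=x_n-\mu_nJ_q^*(g_n)$, where $\mu_n$ is the largest of $1,1/2,1/4,\dots$ such that*

$$\Psi(x_{n+1})\le\Psi(x_n)-\frac{\mu_n}2\|g_n\|^q.$$

*Then $x_n\to x^\dagger$ strongly, for every $x_0\in X$.*

*Proof.* The convex function $\Psi$ is Fréchet differentiable, so $\mu_n$ exists and $\nabla\Psi$ is norm continuous. The values $\Psi(x_n)$ are nonincreasing, so $(x_n)$ is bounded. Suppose that $\lim\Psi(x_n)>\Psi_*$. Since $\Psi(x_n)-\Psi_*\le\|g_n\|\|x_n-x^\dagger\|$, there is a $c>0$ with $\|g_n\|\ge c$ for all $n$. Then

$$\|x_{n+1}-x_n\|=\mu_n\|g_n\|^{q-1}\le\frac2c\big(\Psi(x_n)-\Psi(x_{n+1})\big).$$

Hence $x_n$ converges to some $x$, and $\mu_n\to0$. For large $n$ the value $2\mu_n$ was rejected. The mean value theorem gives points $x_n'\to x$ with

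$$\langle\nabla\Psi(x_n'),J_q^*(g_n)\rangle<\tfrac12\|g_n\|^q.$$

This implies $\|\nabla\Psi(x_n')-g_n\|\ge c/2$, which contradicts the continuity of $\nabla\Psi$ at $x$. So $(x_n)$ is minimizing, and Lemma 2.3(2) applies. ∎
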